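# A Short Proof that BOLT is Near-Bayesian

Claude

*Autonomous unpublished manuscript*

## Abstract

BOLT is an optimistic algorithm for model-based Bayesian Reinforcement Learning (BRL). Araya-López, Thomas and Buffet bounded the number of time steps at which it is not $\epsilon$-close to the optimal Bayesian policy by $\tilde O\big(|\mathcal S||\mathcal A|H^2/(\epsilon^2(1-\gamma)^2)\big)$, where $H$ is the planning horizon. This paper gives a short, self-contained proof, obtained by summing a one-step inequality along the run of the algorithm. It uses no mixed value function, no escape event, and no tail bound beyond Markov's inequality. It also improves the bound by a factor of $H/\epsilon$, up to logarithms.

## 1. Introduction

A Bayesian agent could balance exploration and exploitation exactly by planning over its future beliefs, but this is intractable. BOLT (Araya-López et al., 2012a) plans in an ordinary MDP whose transitions have been made optimistic. The main result about it, Theorem 5.1 of that paper, says that this shortcut is rarely costly. Two kinds of argument are used for guarantees of this type.

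**Escape arguments** (Kearns & Singh, 1998; Strehl et al., 2009) divide the state-action pairs into known and unknown ones, and show that the agent either acts well or is likely to reach an unknown pair. Kolter & Ng (2009) brought this method to BRL, and the original analysis of BOLT follows them. That analysis builds a mixed value function, uses three lemmas proved in a separate report (Araya-López et al., 2012b), and applies Hoeffding's inequality to dependent trials. Kawaguchi & Araya-López (2013) and Kawaguchi (2016) use escape arguments for related algorithms. We know of no other proof of the theorem.

**Summation arguments**, common in regret analysis (Jaksch et al., 2010), add up the one-step errors of an optimistic value function. Simchowitz & Jamieson (2019) clip the small errors to zero. Zhang et al. (2021) use clipped errors to bound sample complexity in discounted MDPs, and theirs is the technique closest to ours. Their analysis needs concentration bounds and a policy that seldom changes.

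We take the second route, although BOLT may change its policy at every step. The key observation is that the boost and the Bayes update are the same operation: each adds weight to an average. So the cost of optimism and the cost of replanning can both be charged to the pair just visited, and these charges form a harmonic series.

Sections 2 and 3 fix the setting and the guarantee. Section 4 recalls BOLT and proves its optimism, and Section 5 proves the theorem. Section 6, which the proof does not use, shows that the two conventions made explicit in Section 3 are necessary.

## 2. Background

### 2.1. Reinforcement Learning

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, known rewards $R(s,a,s')\in[0,1]$, an unknown transition model $\mu$, and a discount factor $\gamma\in(0,1)$. We write
$$L=\frac1{1-\gamma},\qquad R_{s,a}=R(s,a,\cdot),\qquad r_t=R(s_t,a_t,s_{t+1}).$$
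Every discounted return lies in $[0,L]$.

### 2.2. Model-based Bayesian RL

As in the original theorem, the prior is Flat-Dirichlet-Multinomial (FDM): each pair $(s,a)$ has an independent Dirichlet distribution, with count vector $\theta_{s,a}$ and total count $\|\theta_{s,a}\|$. Observing $(s,a,s')$ adds one to $\theta_{s,a}(s')$. We identify a belief with its counts, and write $\theta_t$ for the belief after the history $h_t=s_0,a_0,\dots,s_t$.

Under the belief $\theta$, the expectation of a function $f$ of the next state is the weighted average
$$T^\theta_{s,a}f=\frac{\theta_{s,a}\cdot f}{\|\theta_{s,a}\|}.$$
The optimal Bayesian value function satisfies the Bellman equation (Duff, 2002)
$$\mathbb V^*(s,\theta)=\max_a\sum_{s'}\frac{\theta_{s,a}(s')}{\|\theta_{s,a}\|}\big[R(s,a,s')+\gamma\mathbb V^*(s',\theta')\big],\tag{1}$$
where $\theta'$ is $\theta$ updated with $(s,a,s')$.

## 3. PAC-BAMDP Algorithms

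Two conventions enter the guarantee.

First, probabilities are Bayesian: $\mu$ is drawn from the prior and the algorithm is run on it. The original proof computes its escape probability under this same law. We write $E_t$ for expectation given $h_t$.

Second, the policy $\boldsymbol A_t$ followed at time $t$ is the algorithm itself, continued from $h_t$. This is the usual view of a learner as a non-stationary policy (Strehl et al., 2009; Asmuth et al., 2009). Its Bayesian evaluation, that is, its value averaged over the posterior, is
$$\mathbb V^{\boldsymbol A_t}(s_t,\theta_t)=E_t\sum_{k\ge0}\gamma^k r_{t+k}.\tag{2}$$

**Definition 3.1.** *Step $t$ is* bad *if $\mathbb V^{\boldsymbol A_t}(s_t,\theta_t)<\mathbb V^*(s_t,\theta_t)-\epsilon$. An algorithm is PAC-BAMDP if, with probability at least $1-\delta$, it has only polynomially many bad steps.*

Whether step $t$ is bad is determined by $h_t$.

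The original paper uses the symbol $\boldsymbol A_t$ both for the policy that BOLT follows and for the plan that it computes at time $t$. These differ, since BOLT replans. Section 6 shows that the theorem would be false for the unexecuted plan, and also for an arbitrary fixed $\mu$.

## 4. The Optimism of BOLT

Before evaluating a pair $(s,a)$, BOLT adds $\eta$ artificial observations of a next state $\sigma$ of its choice. For a function $f$, the best choice is a maximizer of $f$ (see also Kawaguchi, 2016). This gives the *boosted average*
$$\hat T^\theta_{s,a}f=\frac{\theta_{s,a}\cdot f+\eta\max f}{\|\theta_{s,a}\|+\eta}.$$
BOLT's value iteration is therefore $V_0=0$ and
$$Q_i(s,a,\theta)=\hat T^\theta_{s,a}\big[R_{s,a}+\gamma V_{i-1}(\cdot,\theta)\big],\qquad V_i(s,\theta)=\max_aQ_i(s,a,\theta).$$
At each time $t$ it plays an action $a_t$ maximizing $Q_H(s_t,\cdot,\theta_t)$, with ties broken at random or by any fixed rule.

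The operators $T$ and $\hat T$ are monotone and commute with adding a constant. Hence $V_i$ and $R_{s,a}+\gamma V_i$ take values in $[0,L]$.

The following is Lemma 4.1 of Araya-López et al. (2012a), with the truncation error included. We prove it in full and claim no novelty for it.

**Lemma 4.1** (Optimism). *If $\eta\ge H$, then $\mathbb V^*(s,\theta)\le V_H(s,\theta)+\gamma^HL$ for all $s$ and $\theta$.*

*Proof.* If $\phi$ arises from $\theta$ by at most $H$ observations, then $T^\phi_{s,a}f\le\hat T^\theta_{s,a}f$ for every $f$. Indeed, suppose $k\le\eta$ of the observations concern $(s,a)$. Move their outcomes to a maximizer of $f$, then add weight $\eta-k$ there. Neither operation lowers the average.

We show by induction on $i\le H$ that
$$\mathbb V^*(s,\phi)\le V_i(s,\theta)+\gamma^iL$$
for all $s$ and all $\phi$ arising from $\theta$ by at most $H-i$ observations. For $i=0$ this says $\mathbb V^*\le L$. For $i\ge1$, put $f_a=R_{s,a}+\gamma V_{i-1}(\cdot,\theta)$. The induction hypothesis applies to each one-step update of $\phi$, so (1) gives
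$$\mathbb V^*(s,\phi)\le\max_aT^\phi_{s,a}f_a+\gamma^iL\le\max_a\hat T^\theta_{s,a}f_a+\gamma^iL=V_i(s,\theta)+\gamma^iL.$$
The case $i=H$ is the lemma. □

## 5. Analysis of BOLT

We assume $0<\epsilon<L$, since no step is bad when $\epsilon\ge L$.

**Theorem 5.1** (BOLT is PAC-BAMDP). *Let $\delta\in(0,1)$. Run BOLT from any FDM prior, with a horizon $H$ such that $\gamma^HL\le\epsilon/2$ and with $\eta\ge H$. Put*
$$m=\frac{8\eta L^2}{\epsilon},\qquad B=|\mathcal S||\mathcal A|\,m\,(1+\ln m).$$
*With probability at least $1-\delta$, the inequality*
$$\mathbb V^{\boldsymbol A_t}(s_t,\theta_t)\ge\mathbb V^*(s_t,\theta_t)-\epsilon$$
*fails for at most*
$$\lceil 2B\rceil\,\lceil\log_2(1/\delta)\rceil=\tilde O\left(\frac{|\mathcal S||\mathcal A|\,\eta}{\epsilon(1-\gamma)^2}\right)$$
*time steps.* [Proof in Section 5.2]

The original theorem takes $\gamma^HL=\epsilon/2$ and $\eta=H$, and its bound has $(\eta/\epsilon)^2$ in place of $\eta/\epsilon$. Bernoulli's inequality gives $1-H/L\le\gamma^H<1/2$, so $\eta\ge H>L/2>\epsilon/2$. Thus $\eta/\epsilon\le2(\eta/\epsilon)^2$, and Theorem 5.1 implies the original bound for all parameter values.

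### 5.1. One Step of BOLT

Let $U_t=V_H(s_t,\theta_t)$ be the value that BOLT computes at time $t$. Let $n_t=\|(\theta_t)_{s_t,a_t}\|$ be the current count of the pair that it plays.

**Lemma 5.2** (One-Step Inequality). *With $\eta\ge H$ and $c_t=2\eta L/(n_t+\eta)$,*
$$U_t\le E_t\big[r_t+c_t+\gamma U_{t+1}\big].$$

*Proof.* Write $\theta=\theta_t$, $\theta'=\theta_{t+1}$ and $\Delta=L/(n_t+\eta)$. Adding weight $k$ to an average of total weight $n$, with all values in $[0,L]$, moves it by at most $kL/(n+k)$. So, for $f:\mathcal S\to[0,L]$,
$$\hat T^\theta_{s_t,a_t}f\le T^\theta_{s_t,a_t}f+\eta\Delta,\tag{3}$$
$$\hat T^\theta_{s,a}f\le\hat T^{\theta'}_{s,a}f+\Delta\quad\text{for all }(s,a).\tag{4}$$
In (3) the two averages differ by the $\eta$ artificial observations. In (4) they differ by one real observation if $(s,a)=(s_t,a_t)$, and coincide otherwise.

We claim that, for all $i\ge0$,
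$$V_i(\cdot,\theta)\le V_{i+1}(\cdot,\theta')+i\Delta.\tag{5}$$
For $i=0$ this says $0\le V_1$. For $i\ge1$, inequality (4) and the case $i-1$ give
$$Q_i(s,a,\theta)\le\hat T^{\theta'}_{s,a}\big[R_{s,a}+\gamma V_{i-1}(\cdot,\theta)\big]+\Delta\le Q_{i+1}(s,a,\theta')+i\Delta,$$
and we maximize over $a$.

Since $a_t$ is greedy, $U_t=Q_H(s_t,a_t,\theta)$. Applying (3), and then (5) with $i=H-1$,
$$\begin{aligned}
U_t&\le E\big[r_t+\gamma V_{H-1}(s_{t+1},\theta)\mid h_t,a_t\big]+\eta\Delta\\
&\le E\big[r_t+\gamma U_{t+1}\mid h_t,a_t\big]+(\eta+H-1)\Delta.
\end{aligned}$$
The last term is at most $c_t$. Averaging over $a_t$ completes the proof. □

### 5.2. BOLT is PAC-BAMDP

*Proof of Theorem 5.1.* Let $d_t=c_t$ if $n_t+\eta<m$, and $d_t=0$ otherwise. By the choice of $m$, we have $c_t\le d_t+\epsilon/(4L)$. At the $j$-th visit to a pair, $n_t+\eta\ge j$, because $\eta\ge H\ge1$. So on every run,
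$$\sum_{t\ge0}d_t\le|\mathcal S||\mathcal A|\sum_{1\le j\le m}\frac{2\eta L}{j}\le2\eta L\,|\mathcal S||\mathcal A|\,(1+\ln m)=\frac{\epsilon B}{4L}.\tag{6}$$

Since $U_t$ is bounded, iterating Lemma 5.2 gives $U_t\le E_t\sum_{k\ge0}\gamma^k(r_{t+k}+c_{t+k})$. With (2) and Lemma 4.1, this yields
$$\mathbb V^*(s_t,\theta_t)-\mathbb V^{\boldsymbol A_t}(s_t,\theta_t)\le\frac\epsilon2+\frac\epsilon4+E_t\sum_{k\ge0}\gamma^kd_{t+k}.$$
The last term is nonnegative, and it exceeds $\epsilon/4$ whenever $t$ is bad. Let $N_u$ be the number of bad steps $t\ge u$. By the tower property and (6), for every $u$,
$$E_uN_u\le\frac4\epsilon\,E_u\sum_{t\ge u}\sum_{k\ge0}\gamma^kd_{t+k}\le\frac{4L}{\epsilon}\,E_u\sum_{t\ge u}d_t\le B.$$

We finish with the restart argument behind Khas'minskii's (1959) lemma. Put $K=\lceil2B\rceil$. Markov's inequality gives $\Pr(N_u\ge K\mid h_u)\le1/2$ for every $u$, and in particular $\Pr(N_0\ge K)\le1/2$. For $j\ge1$, the event that the $jK$-th bad step occurs at time $u-1$ is determined by $h_u$. On this event, $N_0\ge(j+1)K$ requires $N_u\ge K$. Summing over $u$,
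$$\Pr\big(N_0\ge(j+1)K\big)\le\tfrac12\Pr(N_0\ge jK).$$
Hence $\Pr(N_0\ge jK)\le2^{-j}$, and we take $j=\lceil\log_2(1/\delta)\rceil$. □

## 6. Examples

The original bound, like ours, does not depend on the prior. We show that no such bound holds for the unexecuted plan, or for an arbitrary fixed model.

### 6.1. A Four-State Problem

Take $\gamma=1/10$, $\eta=H=2$ and $\epsilon=1/45$, so that $\gamma^HL=\epsilon/2$. The states are $x,y,z,g$, the initial state is $x$, and the actions are *go* and *try*. Let $\rho=1/2-\gamma/8$, and let $e_s$ denote one count on the next state $s$.

| Pair | Counts | Reward if $s'\ne g$ | Reward if $s'=g$ |
|---|---|---|---|
| $(x,\text{go})$ | $n_x e_y$ | $1/4$ | $3/4$ |
| $(x,\text{try})$ | $e_x$ | $0$ | $0$ |
| $(y,\text{go})$ | $n_y e_z$ | $\rho$ | $\rho$ |
| $(y,\text{try})$ | $2e_x$ | $0$ | $1$ |
| $(z,\text{either})$ | $e_x$ | $3/4$ | $3/4$ |
| $(g,\text{either})$ | $e_g$ | $1$ | $1$ |

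The zero counts simplify the arithmetic and are removed at the end.

Boosting towards $g$ is always optimal. Put $w_x=2/(n_x+2)$ and $w_y=2/(n_y+2)$. Then $V_1(x)=1/4+w_x/2$, $V_1(z)=3/4$ and $V_1(g)=1$, so
$$Q_2(y,\text{go})=\frac12+\frac{5\gamma}8+\frac{\gamma w_y}4,\qquad Q_2(y,\text{try})=\frac12+\frac{5\gamma}8+\frac{\gamma w_x}4.$$
At $y$, BOLT therefore prefers *try* if $n_x<n_y$, and *go* if $n_x>n_y$. At $x$ it always plays *go*, since $Q_2(x,\text{go})\ge1/4>\gamma\ge Q_2(x,\text{try})$.

Suppose the agent is at $x$ and believes that *go* leads to $y$ with probability $p\ge4/5$. Consider any policy that plays *go*, and then *try* if it is at $y$. Replacing that *try* by *go* gains $p\gamma\rho$ at the second step and loses at most $\gamma^2L$ afterwards. The policy thus falls short of $\mathbb V^*$ by at least
$$p\gamma\rho-\gamma^2L\ge\frac{39}{1000}-\frac1{90}>\epsilon.\tag{7}$$

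### 6.2. Other Readings of the Guarantee

**The unexecuted plan.** Start with $n_x=1$ and $n_y=3/2$. At each visit to $y$ we have $n_x=n_y+1/2$, so BOLT plays *go* and cycles through $x,y,z$ forever.

However, the two-step plan computed at $x$ prescribes *try* at $y$, because $Q_1(y,\text{try})=1/2>\rho=Q_1(y,\text{go})$. So does the stationary policy that is greedy for the $Q_2$ computed at $x$, because $n_x=n_y-1/2$ at that moment. By (7), both are more than $\epsilon$ from optimal at every third step.

**A fixed model.** Start with $n_x=M\ge2$ and $n_y=2M$, and let the true model send $(x,\text{go})$ back to $x$. At time $t\le M/4$ this pair has counts $Me_y+te_x$. So $p\ge4/5$, and the formulas above hold with $n_x=M+t$.

On reaching $y$, BOLT would play *try*, since $M+t+1<2M$. By (7), every step $t\le M/4$ is bad, and $M$ is arbitrary.

Finally, replace each zero count by $\tau>0$. Over any fixed number of steps, both examples use finitely many strict inequalities between one- and two-step quantities that are continuous in $\tau$. These inequalities persist for small $\tau$. In the first example, the probability of staying on the cycle for those steps tends to one as $\tau\to0$. Both failures therefore occur with proper FDM priors.

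## 7. Conclusion

The PAC-BAMDP property of BOLT follows from optimism, a one-step inequality and a harmonic sum. The one-step inequality replaces the mixed value function and its two lemmas, and it accounts for replanning at every step. Markov's inequality replaces the concentration argument. The resulting bound is linear in $H/\epsilon$, where the original is quadratic. The proof relies on posterior means being weighted averages updated one pair at a time, and it does not address priors that couple different pairs.
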